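# Constant-Factor Planning and Learning for Restless Bandits with Arbitrary Markov Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless bandits in which each arm is an independent finite Markov chain whose state is seen only when the arm is pulled. Guha, Munagala and Shi gave a $(2+\varepsilon)$-approximation for positively correlated two-state chains and asked whether their result extends to more states. We show that the same factor is attainable for all ergodic chains, in time polynomial in the numbers of arms and states and independent of the mixing time. With $k$ pulls per round, our policy earns a $1-O(1/\sqrt{k})$ fraction of the optimum. For a finite horizon, we give a $13$-approximation that needs no ergodicity and allows time-dependent transitions, and we prove that this problem is APX-hard. Finally, we give polynomial-time learners for unknown transition matrices. Up to sublinear additive terms, they earn $1/13$ of the optimum on every instance and $1/2$ of it on ergodic instances. The algorithms rest on one observation: a single late pull can stand in for all the observations of an arm that were missed.

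## I. Introduction

Many learning systems choose among resources that keep changing while they are not watched. A radio senses one of several fading channels, and a dispatcher sends a job to one of several servers with fluctuating loads. Each choice earns a reward and refreshes the system's knowledge of one resource, while its knowledge of the others grows stale.

The standard model is the *restless Markov bandit* [1], [2], also called the *feedback bandit* [3], [4]. The information state records the last observed state of each arm and the age of that observation. Its size is exponential in the number of arms, so dynamic programming is impractical even when the model is known.

Guha, Munagala and Shi [4] obtained a $(2+\varepsilon)$-approximation for positively correlated two-state arms. Their analysis uses the fact that the belief about an unobserved arm moves monotonically with its age. They left the case of more than two states open. In that case beliefs can oscillate, and an arm may pay only in one particular round, whose timing must be learned from an earlier pull. One scheduling conflict can then destroy both a reward and the information needed to find the next one. This leads to the following question:

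*Can a polynomial-time policy earn a constant fraction of the optimal reward when the arms are arbitrary Markov chains?*

The answer is yes. Our contributions are as follows.

- We show that the problem is equivalent to one in which a pull reveals the arm's entire past (Theorem 1). Single-arm plans can then be run as independent processes that are unaffected by conflicts.
- For ergodic arms and the long-run average reward, we give a $(2+\varepsilon)$-approximation (Theorem 2). With $k$ pulls per round, the fraction earned is at least $(1-\pi/(2\sqrt{k}))/(1+\varepsilon)$.
- For a finite horizon and unrestricted chains, we earn a $1/13$ fraction, which improves to $1-O(\sqrt{\ln k/k})$ for large $k$ (Theorem 3). Some constant loss is unavoidable for $k=1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).
- We give polynomial-time learning algorithms whose shortfall relative to a constant fraction of the optimum is sublinear (Theorem 5). One of them needs neither mixing nor irreducibility.

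## II. Related Work

**Table I. Comparison with earlier guarantees for one pull per round.**

| Goal | Arms | Guarantee | Running time | Work |
|---|---|---|---|---|
| Average-reward planning | Two states, positively correlated | Factor $2+\varepsilon$ | Polynomial | [4] |
| Learning | Irreducible | $\tilde O(\sqrt T)$ regret | Exponential | [2] |
| Learning | Monotone birth–death | Oracle's factor, $\tilde O(T^{2/3})$ shortfall | Needs a planning oracle | [5] |
| **Average-reward planning** | **Ergodic** | **Factor $2+\varepsilon$** | **Polynomial** | **This work** |
| **Finite-horizon planning** | **Arbitrary** | **Factor $13$; APX-hard** | **Polynomial** | **This work** |
| **Learning** | **Ergodic / arbitrary** | **Factor $2$ / $13$, sublinear shortfall** | **Polynomial** | **This work** |

**Planning.** Whittle [1] introduced restless bandits and the relaxation that decouples their arms; see [6] for a survey. With controlled dynamics the problem is PSPACE-hard [7]. For two-state feedback arms, indexability was proved in [8] and constant factors in [3], [4]. The "monotone bandits" of [4] may have many states, but the probability of leaving a state must be nondecreasing in the age. A recent extension to matchings makes an assumption of the same kind [9]. Markov chains need not satisfy it. To our knowledge, no polynomial-time constant-factor guarantee has been published for general chains.

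**Learning.** Ortner et al. [2] compete with the optimal policy by planning over the exponentially large information state. Wang et al. [5] reduce learning to planning for birth–death arms. Barak et al. [10] compete with the myopic policy.

**Virtual processes.** Following simulated single-arm processes is an idea used by Foussoul et al. [11] for last-switch-dependent bandits and by Hong et al. [12] for fully observed restless bandits. The first relies on monotone payoffs and the second on a synchronization assumption. Serving single-arm plans in order of reward per pull goes back at least to [13].

The closest work is [4], and ours differs from it in three ways. First, we assume no monotonicity. Second, their argument uses potentials derived from a dual solution, whereas ours uses exact simulation and queueing. Finally, we also treat finite horizons and unknown models.

## III. System Model and Problem Formulation

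There are $N$ arms. Arm $i$ is a Markov chain $X_i(0),X_i(1),\dots$ on $n\ge2$ states. The chains are independent and are not affected by the policy. We write
$$P_i^{s,t}(x,x')=\Pr(X_i(t)=x'\mid X_i(s)=x).$$

**Decision and observation.** In round $t\ge1$, the policy pulls at most $k$ arms. For each pulled arm $i$, it observes $X_i(t)$ and earns $r_{i,t}(X_i(t))\ge0$. Policies may be randomized and history dependent. In the planning problems, all parameters are given as rationals and the initial states are known. A random start can be encoded in the first transition.

**Finite-horizon objective.** $\mathrm{OPT}_T$ is the largest expected reward over $T$ rounds. Transitions and rewards may depend on time.

**Average-reward objective.** Here the transition matrix $P_i$ and the reward $r_i$ do not depend on time. Each $P_i$ is *ergodic*, meaning irreducible and aperiodic, with stationary law $\mu_i$. $\mathrm{OPT}_{\rm avg}$ is the supremum over policies of the limit superior of the expected reward per round.

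**Efficiency.** A policy is *polynomial time* if its first $T$ rounds take expected time polynomial in $T$, the input length, and $1/\varepsilon$ where an accuracy $\varepsilon$ is specified.

## IV. Problem Reformulation

We first enlarge the feedback at no cost. We then derive single-arm plans from a linear program.

### A. Pulls That Reveal the Past

In the *log model*, a pull of arm $i$ in round $t$ reveals the whole segment $X_i(s+1),\dots,X_i(t)$. Here $s$ is the time of the arm's previous pull, or $0$ if there was none. Rewards are unchanged.

**Theorem 1.** *Every policy in the log model can be simulated in the original model, with polynomial overhead, so that the pulls and rewards have the same joint law.*

*Proof.* Suppose arm $i$ was last seen in state $x_s$ at time $s$ and is now seen in state $x_t$. The simulator fills in the gap with a Markov bridge. For $v=s+1,\dots,t-1$, it draws $x_v$ with probability proportional to
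$$P_i^{v-1,v}(x_{v-1},x_v)\,P_i^{v,t}(x_v,x_t).$$
It passes the resulting segment to the log-model policy.

In either model, the event that the policy has seen a given history depends on each arm's path only up to that arm's last pull. Conditional on the history, the paths after the last pulls are therefore independent Markov paths started from the last observed states.

The log model reveals such a path for each pulled arm. The simulator reveals its endpoint and redraws its interior from the correct conditional law. The new segments thus have the same conditional law in both models. By induction, so do the histories. Each reward is a function of the endpoint of a segment. ∎

This is a sufficiency argument in the sense of Blackwell [14]. The filled-in states predict nothing new about the future, but they let a plan continue as though it had never missed an observation. From now on we work in the log model.

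### B. Relaxation

Fix a horizon $W$ and laws $\nu=(\nu_i)$ for independent initial states. Let $V(W,\nu)$ be the optimal expected reward of an original-model policy that is shown all the initial states.

Nothing is learned about an arm between its pulls. We therefore use pull times as decision epochs, which removes the age from the state. Similar reductions appear in [4] and in age-of-information scheduling [15].

The variable $y_i(s,x,t)\ge0$, for $0\le s<t\le W+1$, is the probability that arm $i$ is seen in state $x$ at time $s$ and is next pulled at time $t$. The value $t=W+1$ means "never". Set $m_i(0,x)=\nu_i(x)$ and
$$m_i(t,x')=\sum_{s<t}\sum_x y_i(s,x,t)P_i^{s,t}(x,x'),\qquad 1\le t\le W. \tag{1}$$
Let $\mathrm{LP}(W,\nu)$ be the maximum of $\sum_i\sum_{t=1}^W\sum_x m_i(t,x)r_{i,t}(x)$ subject to
$$\sum_{t>s}y_i(s,x,t)=m_i(s,x)\quad(0\le s\le W),\qquad \sum_{i,x}m_i(t,x)\le k\quad(1\le t\le W). \tag{2}$$
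This version of Whittle's relaxation has $O(NnW^2)$ variables.

A solution defines a *plan* for each arm. At time $s=0$, and at each time $s$ at which it has made a *request*, the plan reads $x=X_i(s)$. It then schedules its next request at time $t$ with probability $y_i(s,x,t)/m_i(s,x)$. Different plans use independent coins.

**Lemma 1.** *We have $V(W,\nu)\le\mathrm{LP}(W,\nu)$. Moreover, the probability that plan $i$ makes a request at time $t$ while $X_i(t)=x$ is $m_i(t,x)$.*

*Proof.* Given a policy, define $y_i$ by the interpretation above. The event defining $y_i(s,x,t)$ is determined by $X_i(0),\dots,X_i(s)$, the other arms, and the policy's coins. Conditional on this event, $X_i(t)$ has law $P_i^{s,t}(x,\cdot)$. Hence (1) is the probability of pulling arm $i$ at time $t$ in state $x'$. It follows that (2) holds and that the objective equals the policy's expected reward. The second claim follows from (1) and (2) by induction on $t$. ∎

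### C. Pending Arms

We run each plan on its arm's path, whether or not its requests are served. The request processes of different arms are then independent.

Call an arm *pending* in round $t$ if it has made a request after its last pull and no later than $t$. Three facts will be used throughout.

1. The policy knows which arms are pending. Indeed, the first request after a pull is determined by the plan's coins and the path up to that pull.
2. One pull clears all outstanding requests of an arm.
3. If an arm makes a request in round $t$ and is pulled in round $t$, the reward of that request is collected. This holds even if the policy did not know about that particular request.

## V. Ergodic Case: Priority Policy

**Algorithm 1 (priority policy).**

1. Set $W=\lceil N/\varepsilon\rceil$ and solve $\mathrm{LP}(W,\mu)$.
2. Define
$$q_i=\frac1W\Big(1+\sum_{t=1}^{W-1}\sum_x m_i(t,x)\Big),\qquad R_i=\frac1W\sum_{t=1}^W\sum_x m_i(t,x)r_i(x).$$
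Number the arms so that $R_i/q_i$ is nonincreasing.
3. Give each arm an independent uniform offset $o_i\in\{1,\dots,W\}$. At times $o_i,o_i+W,o_i+2W,\dots$, arm $i$ makes a request and starts a fresh copy of its plan.
4. In every round, pull the $k$ pending arms of smallest index, or all pending arms if there are fewer than $k$.

Define
$$\varphi(u)=\max\Big\{1-\frac uk,\ \frac{(k-u)^2}{u+(k-u)^2}\Big\}\quad(0\le u<k),\qquad \varphi(u)=0\quad(u\ge k),$$
and let $\alpha_k=\frac1k\int_0^k\varphi(u)\,du$.

**Theorem 2.** *For ergodic arms, Algorithm 1 runs in polynomial time. The limit inferior of its expected reward per round is at least $\alpha_k\,\mathrm{OPT}_{\rm avg}/(1+\varepsilon)$, where*
$$\alpha_k\ge\max\Big\{\frac12,\ 1-\frac{\pi}{2\sqrt k}\Big\}.$$

*Proof sketch.* Arm $i$ loses a requested reward only when arms of smaller index use all $k$ pulls. This event is independent of arm $i$. Those arms are pulled no more often than they make requests, so for $k=1$ the event has frequency at most $\sum_{j<i}q_j$. Summing in order of $R_i/q_i$ gives the fraction $\int_0^1(1-u)\,du=1/2$. For larger $k$ we also use the variance of the number of requests. The complete proof is in Appendix A. ∎

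**Remark 1.** A loss of order $1/\sqrt k$ is necessary relative to the relaxation. Take two-state arms that pay $1$ in a state of stationary probability $k/N$ and $0$ otherwise. The plan that requests in every round exactly when the initial state pays is feasible. As the chains slow down, its total value per round tends to $k$. However, no policy averages more than $\mathbb E\min\{\mathrm{Bin}(N,k/N),k\}$, which tends to $k(1-k^ke^{-k}/k!)$ as $N\to\infty$. For $k=1$ this is the gap $e/(e-1)$ noted in [4].

## VI. General Case: Queue Policy

Without ergodicity, the rewards may be concentrated in a few rounds. A bound on the average frequency of blocking is then not enough, and we need a bound for every round. We obtain it by serving pending arms in order of arrival.

### A. Approximation Guarantee

**Algorithm 2 (queue policy).**

1. Solve $\mathrm{LP}(T,\nu)$, where $\nu_i$ is the point mass at $X_i(0)$.
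2. Keep each arm independently with probability $p$, and ignore the others.
3. A kept arm joins the back of a queue in the round in which it becomes pending. Ties are broken by index.
4. In every round, after the arrivals, pull and remove the first $k$ arms of the queue, or all of them if there are fewer.

We use one of two parameter settings. The number $\delta$ appears only in the analysis.

- (a) $p=1/8$, $\delta=1$ and $\beta=1/13$.
- (b) $\delta=\sqrt{2\ln k/k}$, $p=1-3\delta$ and $\beta=p\big(1-\frac{2}{\delta(k-1)}\big)$. This setting is available when $k\ge2$ and $\delta<1/3$.

Choose the available setting with the larger $\beta$, and call that value $\beta_k$.

**Lemma 2.** *Fix an arm $i$ and a round $t$. Conditional on the path and plan coins of arm $i$, with probability at least $\beta_k$ the arm is kept and the queue in round $t$ holds at most $k$ arms. For $t>2N^2$, this remains true for any initial laws $\nu$ and any initial queue.*

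*Proof sketch.* An arm occupies at most one place in the queue. The backlog created in a time window is therefore bounded by the number of *distinct* arms that make requests in it. This number is a sum of independent indicators, however bursty the plans are. We apply this bound to windows of increasing length going back from $t$. The complete proof is in Appendix B. ∎

**Theorem 3.** *For arbitrary arms, Algorithm 2 runs in polynomial time and earns at least $\beta_k\mathrm{OPT}_T$ in expectation. Here $\beta_k\ge1/13$ for every $k$, and $\beta_k=1-O(\sqrt{\ln k/k})$.*

*Proof.* If the queue holds at most $k$ arms, every kept pending arm is pulled. By Lemmas 1 and 2, arm $i$ therefore contributes at least $\beta_k\sum_xm_i(t,x)r_{i,t}(x)$ in round $t$. The total is at least $\beta_k\mathrm{LP}(T,\nu)\ge\beta_k\mathrm{OPT}_T$. ∎

### B. Hardness of Approximation

**Theorem 4.** *There is a constant $c_0>0$ such that approximating $\mathrm{OPT}_T$ within a factor $1+c_0$ is NP-hard. This holds for $k=1$ and four-state arms with time-dependent transitions and rewards. It also holds for time-invariant arms with $O(T)$ states.*

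*Proof sketch.* We reduce from bounded-occurrence 3-SAT. Each literal is an arm that holds two hidden bits. A schedule can learn the largest possible number of bits in time only if the formula is satisfiable. The complete proof is in Appendix C. ∎

On these instances, the value of a polynomial-time policy can be estimated by simulation. Such policies therefore cannot come arbitrarily close to the optimum unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. Unknown Transition Matrices

Now let the $P_i$ be time invariant and unknown, let $r_i$ take values in $[0,1]$, and let $T\ge2$. We assume that $r_i$ is known. Noisy rewards with unknown means reduce to this case: round each observed reward randomly to a bit and append that bit to the state, which doubles $n$.

**Algorithm 3 (learner).** The parameters are a block length $L>N$ and an exploration rate $\gamma\le1/N$. Let $C_i(x,x')$ count the recorded transitions of arm $i$. In each complete block of $L$ rounds, do the following.

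1. For each $i$, draw a stochastic matrix $Q_i$ with density proportional to $\prod_{x,x'}Q_i(x,x')^{C_i(x,x')/2}$. Its rows are independent Dirichlet vectors.
2. With probability $N\gamma$, *explore*. Choose an arm $i$ uniformly, pull it throughout the block, and record its transitions from round $i$ of the block onward.
3. Otherwise, *exploit*. Pull arm $i$ in round $i$ of the block, for $i=1,\dots,N$. Then run a planning policy for the model $Q$ until the block ends.

Step 1 samples from a tempered posterior [16]. Step 2 follows label-efficient prediction [17].

**Theorem 5.** *With suitable parameters, Algorithm 3 runs in polynomial time and has the following guarantees.*

*(i) For arbitrary arms, planning with Algorithm 2 gives expected reward at least*
$$\beta_k\,\mathrm{OPT}_T-O\big(kN(n^2\ln T)^{1/4}\,T^{3/4}\big).$$

*(ii) Let $k=1$, and suppose that for some $\tau\ge1$ we have $\|P_i^t(x,\cdot)-\mu_i\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $i,x,t$. Planning with Algorithm 1, without knowledge of $\tau$, gives expected reward at least*
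$$\tfrac12\,\mathrm{OPT}_T-O\big(\tau N(n^2\ln T)^{1/5}\,T^{4/5}\big).$$

*Proof sketch.* The arms are unaffected by the learner, so the explored blocks are a random sample of all blocks. A likelihood argument then shows that $Q$ predicts a typical block accurately, even without mixing. The planning guarantee transfers from $Q$ to $P$ one block at a time. The parameters and the complete proof are in Appendix D. ∎

## VIII. Conclusion

We extended the $(2+\varepsilon)$-approximation for feedback bandits from positively correlated two-state arms to all ergodic Markov arms. We also obtained constant factors for finite horizons and unknown models, and showed that the finite-horizon problem is APX-hard.

The best constants remain unknown. Our hardness proof does not cover the ergodic average-reward problem, and we do not claim that the exponents of $T$ in Theorem 5 are optimal. Noisy observations of the state need a different approach, because Theorem 1 requires a pull to reveal the state exactly.

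## Appendix A: Proof of Theorem 2

The stationary laws and the matrix powers in the linear program have polynomial bit length. Together with Theorem 1, this gives the running time. We prove the guarantee in four steps.

**Step 1: Upper bound on the optimum.** Divide time into windows of $W$ rounds. Given all states at the start of a window, the earlier history is independent of the future paths. Any policy therefore earns at most $V(W,\nu)$ in the window, where $\nu$ lists the laws of those states. The value $V(W,\nu)$ is multilinear in $\nu$, and $\nu\to\mu$ as time grows. By Lemma 1,
$$\mathrm{OPT}_{\rm avg}\le \frac{V(W,\mu)}W\le\frac{\mathrm{LP}(W,\mu)}W=\sum_iR_i. \tag{3}$$

**Step 2: Request rates.** For $t>W$, the position of round $t$ within the current copy of plan $i$ is uniform on $\{1,\dots,W\}$. Position $W$ always carries a request, since the next copy starts there. The law of the state at the start of the copy tends to $\mu_i$.

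By Lemma 1, the probability of a request in round $t$ tends to $q_i$. The *requested reward* $r_i(X_i(t))\mathbf 1\{\text{request in round }t\}$ has expectation at least $R_i-o(1)$. By (2),
$$\sum_iq_i\le k+N/W\le k(1+\varepsilon).$$

**Step 3: Blocking.** Fix $i$ and put $u_i=\sum_{j<i}q_j$. Let $Y_t$ be the number of requests made in round $t$ by arms $j<i$. Let $B_t$ indicate that $k$ of these arms are pulled in round $t$. We claim that on every sample path,
$$k\sum_{t\le T}B_t\le\sum_{t\le T}Y_tB_t. \tag{4}$$

Consider a maximal run of rounds in $\{1,\dots,T\}$ with $B_t=1$. Just before the run, no arm $j<i$ has an outstanding request. Indeed, either the run begins in round $1$, or fewer than $k$ of these arms were pulled in the preceding round, so all pending ones were served. Each pull of such an arm during the run therefore clears a request made during the run. Distinct pulls clear distinct requests. Summing over runs proves (4).

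Let $(Y,B)$ be the value of $(Y_t,B_t)$ at a uniformly random $t\le T$, and put $b=\mathbb EB$. Each $Y_t$ is a sum of independent indicators, so Step 2 gives $\mathbb EY=u_i+o(1)$ and $\operatorname{Var}Y\le u_i+o(1)$. From (4),
$$kb\le\mathbb EY,\qquad (k-\mathbb EY)\,b\le\operatorname{Cov}(Y,B)\le\sqrt{b(1-b)\operatorname{Var}Y}.$$
If $u_i<k$, every limit point of $b$ is thus at most $u_i/k$ and at most $u_i/(u_i+(k-u_i)^2)$. Hence $\liminf(1-b)\ge\varphi(u_i)$. This is trivially true when $u_i\ge k$.

**Step 4: Reward.** The indicator $B_t$ depends only on the paths, offsets and coins of arms $j<i$. It is therefore independent of the requested reward of arm $i$, and that reward is collected whenever $B_t=0$. So the limit inferior of the expected reward per round is at least $\sum_iR_i\varphi(u_i)$.

Put $U=k(1+\varepsilon)$. Define $\rho(u)=R_i/q_i$ on $[u_i,u_i+q_i)$, and $\rho(u)=0$ on the rest of $[0,U]$. Both $\rho$ and $\varphi$ are nonincreasing, so Chebyshev's integral inequality gives
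$$\sum_iR_i\varphi(u_i)\ge\int_0^U\rho\varphi\ge\frac1U\int_0^U\rho\int_0^U\varphi=\frac{\alpha_k}{1+\varepsilon}\sum_iR_i. \tag{5}$$
Combining this with (3) proves the guarantee.

The first expression in the definition of $\varphi$ gives $\alpha_k\ge1/2$. The second gives
$$k(1-\alpha_k)\le\int_0^k\frac{u\,du}{u+(k-u)^2}\le\int_0^\infty\frac{k\,dv}{k+v^2}=\frac{\pi\sqrt k}2.\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $Z(t)$ be the queue length in round $t$, after the arrivals and before the pulls. If the queue starts empty, regard all rounds $t\le0$ as having no requests and an empty queue. Let $D(I)$ be the number of kept arms that make a request in the interval $I$. Then
$$Z(t)\le D\big((t-w,t]\big)+\big(Z(t-w)-kw\big)_+. \tag{6}$$
To see this, note that the arms queued in round $t-w$ stay ahead of all later arrivals. At most $(Z(t-w)-kw)_+$ of them remain unserved after $w$ rounds. Every other arm queued in round $t$ joined during $(t-w,t]$.

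**A sufficient condition.** Both parameter settings satisfy $1/k\le\delta\le1$. Define
$$w_j=\lfloor1+\delta j\rfloor,\qquad z_j=k(1+\delta j),\qquad t_0=t,\qquad t_j=t_{j-1}-w_j,$$
and let $D_j=D((t_j,t_{j-1}])$ for $j=1,\dots,N$. These windows have total length at most $2N^2$. When $t>2N^2$, we have $t_N\ge1$, so (6) applies to each window whatever the initial queue.

Suppose that
$$D_j\le k(w_j-\delta)\qquad\text{for }j=1,\dots,N. \tag{7}$$
We always have $Z(t_N)\le N\le z_N$. If $Z(t_j)\le z_j$, then (6) and $z_j\ge kw_j$ give
$$Z(t_{j-1})\le k(w_j-\delta)+z_j-kw_j=z_{j-1}.$$
By backward induction, $Z(t)\le z_0=k$.

It remains to bound the probability that (7) fails. Let $D_j'$ be the contribution to $D_j$ of arms other than $i$, so that $D_j\le D_j'+1$. The variables $D_j'$ are independent of arm $i$'s path, its coins, and whether it is kept. Each is a sum of independent indicators, with mean at most $pkw_j$ by Lemma 1 and (2).

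**Setting (a).** Here $w_j=j+1$, and (7) can fail at $j$ only if $D_j'\ge kj$. A sum of independent indicators with mean at most $\lambda$ reaches an integer $z$ with probability at most $\lambda^z/z!$. Thus
$$\Pr(D_j'\ge kj)\le f(kj),\qquad f(z)=\frac{(az)^z}{z!},\qquad a=\frac{p(j+1)}j\le\frac14.$$
Since $f(z+1)/f(z)\le ae<1$, this probability is at most $f(j)=(p(j+1))^j/j!$.

The last expression equals $1/4$ for $j=1$, and the ratio of its consecutive values is at most $ep=e/8$. The total failure probability is therefore at most $(1/4)/(1-e/8)<0.38$. Arm $i$ is kept and (7) holds with probability at least $0.62/8>1/13$.

**Setting (b).** Since $\delta k\ge1$, a failure at $j$ implies $D_j'>(1-2\delta)kw_j$. The mean of $D_j'$ is at most $(1-3\delta)kw_j$. The Chernoff bound $\Pr(D_j'\ge\lambda+a)\le e^{-a^2/(2(\lambda+a))}$, valid when the mean is at most $\lambda$, bounds the failure probability at $j$ by
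$$e^{-\delta^2kw_j/2}=k^{-w_j}.$$
Each positive integer equals $w_j$ for at most $2/\delta$ indices $j$. The total failure probability is thus at most $2/(\delta(k-1))$, and arm $i$ is kept independently with probability $p$. ∎

## Appendix C: Proof of Theorem 4

We use the following result of Feige [18]. Consider 3-CNF formulas with exactly three literals per clause and exactly five occurrences of each variable. There is a rational constant $\eta>0$ such that it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least an $\eta$ fraction of the clauses.

**The formula.** Start from such a formula with $c$ clauses. Following [19], replace each occurrence by a new variable, and link the five copies of each old variable by a cycle of implications. There are now $3c$ variables, $c$ *main* clauses and $3c$ *implication* clauses. Every literal lies in at most one clause of each kind.

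Satisfiability is preserved. Conversely, suppose an assignment violates $e$ of the new clauses, and give each old variable the value of its first copy. An old clause can then fail only if its main clause fails or one of its variables has a violated implication. So at most $5e$ old clauses fail. In the negative case, therefore, $e\ge\eta c/5$ for every assignment.

**The bandit.** There are $T=19c$ rounds, in five consecutive groups:

1. one round for each main clause;
2. one round for each variable;
3. a first payout round for each literal;
4. one round for each implication clause;
5. a second payout round for each literal.

A default arm always pays $2$. Each literal has an arm whose state consists of two bits, initially zero. The first bit is drawn at the start of group 1 and the second at the start of group 2. Each equals $1$ with probability $\theta=\eta/200$, independently, and then stays fixed.

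A literal's *own rounds* are those of its variable and of the clauses containing it. Its arm pays $2$ in its own rounds. In its $j$-th payout round it pays its $j$-th bit divided by $\theta$. Otherwise it pays $0$.

**Satisfiable case.** Fix a satisfying assignment. Pull the false literal in each variable round, and a true literal of the clause in each clause round. This reveals $6c+4c=10c$ distinct bits before their payout rounds. In a payout round, pull the literal if its bit is one of these and equals $1$; otherwise pull the default arm. The expected reward is
$$2T+10c(1-2\theta)=48c-\eta c/10.$$

**Negative case.** Fix any policy. Call a bit *touched* if its arm is pulled at some time from the drawing of the bit up to and including its payout round. The policy's behavior up to the first such pull does not depend on the bit. Being touched is therefore independent of the bit's value, and the expected sum of the payouts is at most the expected number of touched bits.

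Let $F$ count the pulls of literal arms outside their own rounds. The reward other than payouts is at most $2T-2F$, and these pulls touch at most $2F$ bits.

To count the bits touched in own rounds, define an assignment as follows. If a literal is pulled in its variable round, make it false. Set the remaining variables arbitrarily. The false literals hold $6c$ bits. A bit of a true literal can be touched in an own round only in the round of a satisfied clause. Each clause round touches at most one bit, because second bits are not yet drawn in group 1 and first bits have been paid out before group 4.

So at most $10c-\eta c/5$ bits are touched in own rounds. The expected reward is at most
$$2T-2\,\mathbb EF+(10c-\eta c/5)+2\,\mathbb EF=48c-\eta c/5.$$

The two cases differ by a constant factor. Adding a clock to each arm's state makes the instance time invariant. ∎

## Appendix D: Proof of Theorem 5

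### A. Accuracy of the Sampled Model

In block $b$, let $x_i$ be the state of arm $i$ in round $i$ of the block. Consider its path from that round to the end of the block, given $x_i$. Let
$$h_{b,i}=1-\sum_{\omega}\sqrt{P_i(\omega)Q_i(\omega)},$$
where $P_i(\omega)$ and $Q_i(\omega)$ are the probabilities of the path $\omega$ under the two models. Let $\Delta_b$ be the total variation distance between the two joint laws of these $N$ paths.

These quantities are defined in every block and are independent of that block's exploration coin. Hellinger affinities multiply over independent arms, so
$$\Delta_b^2\le2\Big(1-\prod_i(1-h_{b,i})\Big)\le2\sum_ih_{b,i}.$$

Fix $i$. Using the counts at the start of block $b$ and the uniform probability measure on stochastic matrices, define
$$\Lambda_b=\int\prod_{x,x':\,C_i(x,x')>0}\Big(\frac{Q(x,x')}{P_i(x,x')}\Big)^{C_i(x,x')/2}dQ.$$
Then $\Lambda_1=1$, and $\Lambda_b$ changes only in blocks that explore arm $i$.

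If such a block records the path $\omega$, then $\Lambda_{b+1}/\Lambda_b$ is the average of $\sqrt{Q_i(\omega)/P_i(\omega)}$ over the draw of $Q_i$. Taking expectations and using $\ln z\le z-1$ gives
$$\mathbb E\ln\Lambda_{b+1}-\mathbb E\ln\Lambda_b\le-\gamma\,\mathbb Eh_{b,i}.$$

The matrices with $Q\ge(1-1/T)P_i$ entrywise have measure $T^{-n(n-1)}$. On this set the integrand is at least $(1-1/T)^{T/2}\ge1/2$. Hence $\Lambda_b\ge T^{-n^2}$ always, and $\sum_b\mathbb Eh_{b,i}\le n^2\ln T/\gamma$.

There are at most $T/L$ blocks, so the Cauchy–Schwarz inequality gives
$$L\sum_b\mathbb E\Delta_b\le\sqrt{2LTNn^2\ln T/\gamma}. \tag{8}$$

To implement the draw, round $Q_i$ to a positive rational stochastic matrix with entrywise error at most $1/(NnT^2)$. This changes each $\Delta_b$ by at most $1/T$, which does not affect the bounds.

We will use the following fact repeatedly. Once $Q$ and the states $x_i$ are fixed, the expected reward of any fixed policy over $H$ of the remaining rounds of the block differs between the models $P$ and $Q$ by at most $kH\Delta_b$.

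### B. Proof of Part (i)

Set $\varepsilon=N(n^2\ln T/T)^{1/4}$. The claim is trivial if $\varepsilon\ge1$. Otherwise, take
$$W=\lceil N^2/\varepsilon\rceil,\qquad L=N+W,\qquad \gamma=\varepsilon/N.$$

In an exploiting block, regard round $N$ as time $0$. Let $\nu_i$ be the law of arm $i$'s state at that time under $Q$, given $x_i$. Run Algorithm 2 with the plans from $\mathrm{LP}(W,\nu)$ for the model $Q$. All kept arms start in the queue, so the first pull of each reveals, in the log model, the time-$0$ state that its plan needs.

Let $V_P$ and $V_Q$ be the optimal rewards over these $W$ rounds in the two models, given the $x_i$, for a policy that is shown all states at time $0$. Then $V_Q\ge V_P-kL\Delta_b$.

The first $2N^2$ rounds contribute at most $2kN^2$ to the linear program. By Lemmas 1 and 2, our policy earns at least $\beta_kV_Q-2kN^2$ under $Q$. Under $P$ it therefore earns at least
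$$\beta_kV_P-2kN^2-2kL\Delta_b.$$

By the Markov property, the optimal $T$-round policy earns at most $kN+\mathbb EV_P$ in the block. Including the exploring blocks and the last incomplete block, the shortfall relative to $\beta_k\mathrm{OPT}_T$ is at most
$$k\Big(\frac{3N^2T}L+N\gamma T+L+2L\sum_b\mathbb E\Delta_b\Big).$$
By (8) and the choice of parameters, this is $O(k\varepsilon T)$.

### C. Proof of Part (ii)

Set $\varepsilon=N(n^2\ln T/T)^{1/5}$, and again assume $\varepsilon<1$. Take
$$W=\lceil N/\varepsilon\rceil,\qquad H=\lceil W/\varepsilon\rceil,\qquad L=N+W+H,\qquad\gamma=\varepsilon/N.$$
Put $\xi=2^{-\lfloor W/\tau\rfloor}$. Then $\xi\le2\tau/W$, so $N\xi\le2\tau\varepsilon$.

Let $v=V(W,\mu)/W$ in the true model. After the first $W$ rounds, the joint law of the states is always within $N\xi$ of stationarity. The window argument in Step 1 of Appendix A gives
$$\mathrm{OPT}_T\le T(v+N\xi)+2W. \tag{9}$$

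In an exploiting block, regard round $N+W$ as time $0$. Let $\nu_i$ be the law of arm $i$'s state at that time under $Q$, given $x_i$. Run Algorithm 1 for the last $H$ rounds, using the model $Q$ and the laws $\nu$ in place of $\mu$. By Lemma 1 and the comparison of the two models,
$$v-\Delta_b-N\xi\le\sum_iR_i\le1.$$

Under $Q$, the law of arm $i$'s state at each time from $0$ to $H$ is within $\Delta_b+\xi$ of $\mu_i$. It is therefore within $\zeta=2(\Delta_b+\xi)$ of $\nu_i$. It follows that arm $i$ makes a request in each round with probability at most $q_i+\zeta$. In each round $t>W$, its expected requested reward is at least $R_i-\zeta$.

By (4), the expected number of rounds in which arm $i$ is blocked is at most $H(u_i+N\zeta)$. Blocking is independent of arm $i$, so the expected reward under $Q$ is at least
$$H\sum_iR_i(1-u_i)_+-W-2NH\zeta\ \ge\ \frac{H}{2(1+\varepsilon)}\sum_iR_i-W-2NH\zeta.$$
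The second inequality is (5) with $k=1$, where $\varphi(u)=(1-u)_+$.

Passing from $Q$ to $P$ costs at most $L\Delta_b$. Since $N+W\le2\varepsilon L$, an exploiting block earns at least
$$\frac{Lv}2-O\big(L(\varepsilon+N\xi+N\Delta_b)\big).$$
Summing over blocks and using (9), the shortfall relative to $\mathrm{OPT}_T/2$ is
$$O\Big(\tau\varepsilon T+L+NL\sum_b\mathbb E\Delta_b\Big).$$
Here $L=O(N/\varepsilon^2)=O(\varepsilon T)$, and (8) bounds the last term by
$$O\Big(\sqrt{N^5n^2T\ln T/\varepsilon^3}\Big)=O(\varepsilon T).$$
The shortfall is therefore $O(\tau\varepsilon T)$, as claimed. ∎
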